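\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sublinear Maximum Inner Product Search (MIPS)\\ without Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrivastava and Li proved that approximate Maximum Inner Product Search (MIPS) in a bounded space takes $O(n^{\rho_u^*}\log n)$ query time and $O(n^{1+\rho_u^*})$ space, for an explicit $\rho_u^*<1$. Their proof, like the simpler one based on the work of Neyshabur and Srebro, lifts data and queries to a higher dimension by two different maps and then invokes the theory of asymmetric hashing. We give a proof that uses neither step. Ordinary sign random projections of the original vectors suffice, if each bucket is read in order of decreasing norm and left at the right moment. The analysis is the usual count of collisions, together with one inequality that has a one-line proof. The same inequality shows that the resulting exponent never exceeds $\rho_u^*$.
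\end{abstract}

\section{Introduction}

This paper concerns \emph{Maximum Inner Product Search (MIPS)}. A collection $\mathcal S\subset\mathbb R^D$ of $n\ge2$ vectors is to be preprocessed so that, for a query $q$, we can quickly find an approximate solution of
\begin{equation}
\arg\max_{x\in\mathcal S}\ q^Tx .
\end{equation}
Hashing deals well with the related problem of maximizing the correlation
\begin{equation}
\mathrm{Corr}(q,x)=\frac{q^Tx}{\|q\|\,\|x\|}.
\end{equation}
The difficulty in MIPS comes from short vectors. They can be highly correlated with $q$, and so fill its buckets, while having small inner products with it.

\medskip
\noindent\textbf{Asymmetric LSH (ALSH)}: Shrivastava and Li~\cite{SL14} overcame this difficulty by applying different transformations to data and queries before hashing. Their second scheme, \textbf{Sign-ALSH}, gives the theorem that we reprove~\cite[Theorem 3]{SL15}. The simplest earlier route to it that we know is \textbf{Simple-ALSH} of Neyshabur and Srebro~\cite{NS15}, which builds on a transformation also used in~\cite{Bachrach14}. Later refinements combine such a transformation with stronger search structures~\cite{APRS16} or with a partition by norm~\cite{Yan18}.

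\medskip
\noindent\textbf{Our contribution}: We prove the theorem, with its full exponent and for unnormalized queries, without transforming any vector. We call the scheme \textbf{Sorted-SRP}. The proof, in Sections~\ref{sec:new} and~\ref{sec:main}, includes the analysis of the hash tables and quotes no theorem about LSH or ALSH data structures.

Several ingredients are borrowed. Sorting by norm and turning an inner product threshold into local correlation thresholds come from the LEMP system~\cite{LEMP15,LEMP16}. Its hashing variant, which adapts the number of hash signatures to the local threshold, is the closest earlier algorithm. The collision count is that of Indyk and Motwani~\cite{IM98}. Lemma~\ref{lem:ratio} is a form of the log-convexity of collision probabilities, which O'Donnell, Wu and Zhou~\cite{OWZ14} used for lower bounds. The exponent we reach equals that of Simple-ALSH. What we have not seen before is that these ingredients give a worst-case bound, and thereby make the transformations unnecessary.

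\section{Review: Approximate Search by Hashing}

We use the formulation of~\cite{SL15}. All data points and queries have Euclidean norm at most $M$.

\medskip
\noindent\textbf{Definition:} ($c$-approximate MIPS) \emph{Fix $S_0>0$ and $c,\delta\in(0,1)$. For every query $q$ such that some $x\in\mathcal S$ has $q^Tx\ge S_0$, the data structure must return a point $x'\in\mathcal S$ with $q^Tx'\ge cS_0$, with probability at least $1-\delta$.}

\medskip
Write $s=S_0/M^2$. We may assume $s\le 1$, since otherwise no inner product reaches $S_0$. For the same reason we ignore zero vectors. As usual, the $O(\cdot)$ notation treats $c$ and $\delta$ as constants and suppresses the factor $D$: a vector takes one unit of space, and an inner product or an elementary function takes one unit of time.

\subsection{Sign Random Projections}

A \emph{sign random projection (SRP)}~\cite{GW95,Charikar02} is the function $h(x)=\mathrm{sign}(a^Tx)$, where $a$ is a standard Gaussian vector. In a plane containing $q$ and $x$, the component of $a$ has a uniformly random direction. So two vectors at angle $\theta$ get different signs with probability $\theta/\pi$, that is,
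\begin{equation}\label{eq:p}
\Pr[h(q)=h(x)]=p\big(\mathrm{Corr}(q,x)\big),\qquad
p(t)=1-\frac{\cos^{-1}t}{\pi}=\frac12+\frac{\sin^{-1}t}{\pi}.
\end{equation}
The function $p$ is strictly increasing on $[-1,1]$, with $p(0)=1/2$ and $p(1)=1$.

\section{Review of Sign-ALSH and Simple-ALSH}

Sign-ALSH scales all vectors to norm at most $U$ and appends $2m$ coordinates, differently for data and queries, so that the norms become nearly equal. Bounding the remaining error leads to the exponent
\begin{equation}\label{eq:rhou}
\rho_u^*=\min_{U,m}\frac{\log p(\alpha)}{\log p(\beta)},\qquad
\alpha=\frac{sU^2}{m/4+U^{2^{m+1}}},\qquad
\beta=\frac{csU^2}{m/4},
\end{equation}
subject to
\begin{equation}\label{eq:constraint}
U^{2^{m+1}}<\frac{m(1-c)}{4c},\qquad m\in\mathbb N^+,\qquad 0<U<1 .
\end{equation}
Simple-ALSH makes the norms exactly equal, with the maps
\[
x\mapsto\big[x;\sqrt{M^2-\|x\|^2};0\big],\qquad q\mapsto\big[q;0;\sqrt{M^2-\|q\|^2}\big].
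\]
Both schemes then apply SRP and appeal to the theorem of~\cite{SL14} that converts an asymmetric hash family into a data structure. From this section we will use only the definition of $\rho_u^*$.

\subsection{Intuition for the Simpler Proof}

The transformations serve to make \emph{every} pair with $q^Tx\ge S_0$ collide more often than \emph{every} pair with $q^Tx\le cS_0$. No symmetric hash function on the ball does this~\cite{NS15}. A search algorithm needs less, because it knows the norms. A short vector can reach $S_0$ only if its correlation with $q$ is high, and in that case a few tables are enough to find it. We can therefore ignore it in all later tables. The vectors that threaten to fill the buckets are the ones we may stop reading soonest.

\section{The New Proof: Sorted-SRP}\label{sec:new}

\subsection{From MIPS to Correlation Thresholds}

Fix a query $q$. For $x\in\mathcal S$ let $t_x=S_0/(\|q\|\,\|x\|)$. Then $t_x\ge s$, and
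\begin{equation}\label{eq:local}
q^Tx\ge S_0\iff \mathrm{Corr}(q,x)\ge t_x,\qquad
q^Tx<cS_0\iff \mathrm{Corr}(q,x)<ct_x .
\end{equation}
Each point thus has its own threshold. The following lemma says that the lowest threshold is the hardest.

\begin{lemma}\label{lem:ratio}
The ratio $p(ct)/p(t)$ is nonincreasing in $t\in(0,1]$.
\end{lemma}
\noindent\textbf{Proof:} The Taylor series of $\sin^{-1}$ gives $p(t)=\sum_{i\ge0}a_it^i$ on $[0,1]$, with all $a_i\ge0$. For $0<u\le t\le1$,
\[
p(cu)p(t)-p(u)p(ct)=\sum_{i<j}a_ia_j\,(c^i-c^j)\,(u^it^j-u^jt^i)\ \ge\ 0. \tag*{$\Box$}
\]

\subsection{A Fast Algorithm for MIPS Using Sorted Buckets}

We take the standard parameters
\[
p_1=p(s),\qquad p_2=p(cs),\qquad
K=\left\lceil\frac{\log n}{\log(1/p_2)}\right\rceil,\qquad
L=\big\lceil p_1^{-K}\big\rceil .
\]

\noindent\textbf{Preprocessing}: Build $L$ independent hash tables. Table $j$ stores each $x\in\mathcal S$, with its norm, under a key $g_j(x)$ made of $K$ independent SRP bits. Sort every bucket by decreasing norm.

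\medskip
\noindent\textbf{Query}: The point $x$ is sought only in the first $L_x$ tables, where
\[
L_x=\big\lceil p(t_x)^{-K}\big\rceil\ \text{ if } t_x\le1,\qquad L_x=0\ \text{ if } t_x>1 .
\]
For $j=1,\dots,L$, read the bucket $g_j(q)$ of table $j$ in order, and leave it on reaching a point with $L_x<j$. Test each point before that one, and return it if $q^Tx\ge cS_0$. Give up after $8L$ failed tests in total.

\begin{theorem}\label{thm:sorted}
A constant number of independent copies of Sorted-SRP solve $c$-approximate MIPS with $O(n^{\rho(s)}\log n)$ query time and $O(n^{1+\rho(s)})$ space, where $\rho(t)=\log p(t)/\log p(ct)$.
\end{theorem}
\noindent\textbf{Proof:} Call $(x,j)$ a \emph{candidate} if $j\le L_x$ and $g_j(x)=g_j(q)$. The number $L_x$ is nondecreasing in $\|x\|$, and $L_x\le L$ because $t_x\ge s$. Hence an uninterrupted query would test exactly the candidates. By~\eqref{eq:p} and~\eqref{eq:local}:
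\begin{itemize}
\item If $q^Tx\ge S_0$, then $t_x\le1$, and the probability that $x$ occurs in no candidate is at most
\[
\big(1-p(t_x)^K\big)^{L_x}\le 1/e .
\]
\item If $q^Tx<cS_0$ and $L_x>0$, then by Lemma~\ref{lem:ratio} the expected number of candidates containing $x$ is at most
\[
L_x\,p(ct_x)^K\le2\left(\frac{p(ct_x)}{p(t_x)}\right)^{K}\le2\left(\frac{p_2}{p_1}\right)^{K}\le\frac{2L}{n}.
\]
\end{itemize}
So in expectation at most $2L$ candidates fail the test. By Markov's inequality, there are $8L$ or more of them with probability at most $1/4$. If some point has $q^Tx\ge S_0$, the query therefore succeeds with probability at least $1-1/e-1/4>1/3$. Using $\lceil3\ln(1/\delta)\rceil$ copies reduces the failure probability to at most $\delta$.

Finally, $K=O(\log n)$, and $p_1^{-K}\le n^{\rho(s)}/p_1\le2n^{\rho(s)}$ gives $L=O(n^{\rho(s)})$. A query computes $KL$ bits, locates $L$ buckets in $O(\log n)$ time each, and reads at most $9L$ entries. The tables and the projection vectors take $O(nL)$ space. \hfill$\Box$

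\section{Remove Dependence on $U$ and $m$}\label{sec:main}

The exponent $\rho(s)$ involves no optimization. It remains to see that no choice of $U$ and $m$ improves on it, which gives the main theorem.

\begin{theorem}[{\cite[Theorem 3]{SL15}}]\label{thm:main}
Let $\rho_u^*$ be defined by~\eqref{eq:rhou} and~\eqref{eq:constraint}. Then $\rho_u^*<1$, and $c$-approximate MIPS for vectors of norm at most $M$ has a data structure with $O(n^{\rho_u^*}\log n)$ query time and $O(n^{1+\rho_u^*})$ space.
\end{theorem}
\noindent\textbf{Proof:} We have $\rho(t)=A/(A+B)$, where $A=\log(1/p(t))\ge0$ is decreasing in $t$, and $B=\log(p(t)/p(ct))>0$ is nondecreasing by Lemma~\ref{lem:ratio}. So $\rho$ is nonincreasing on $(0,1]$.

Take any $(U,m)$ satisfying~\eqref{eq:constraint}; such pairs exist, as $U$ may be small. The first constraint is equivalent to $\beta<\alpha$, and $c\alpha<\beta$ is clear from~\eqref{eq:rhou}. Applying $z\le1/4+z^2$ a total of $m$ times gives $U^2\le m/4+U^{2^{m+1}}$, that is, $\alpha\le s$. Therefore
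\[
\rho(s)\ \le\ \rho(\alpha)\ \le\ \frac{\log p(\alpha)}{\log p(\beta)}\ <\ 1 .
\]
Hence $\rho(s)\le\rho_u^*<1$, and Theorem~\ref{thm:sorted} applies. \hfill$\Box$

\section{Comparison of the Proofs}

\begin{center}
\begin{tabular}{lccc}
\hline
 & Sign-ALSH~\cite{SL15} & Simple-ALSH~\cite{NS15} & Sorted-SRP\\
\hline
Coordinates appended & $2m$ & $2$ & none\\
Separate maps for data and queries & yes & yes & no\\
Error terms to control & yes & no & no\\
Notion of an asymmetric hash family & needed & needed & not needed\\
Analysis of the hash tables & quoted & quoted & included\\
\hline
\end{tabular}
\end{center}

The route through Simple-ALSH is already short. Written in full, it has four steps: construct the two maps, verify the ALSH conditions, count collisions in the tables, and compare the exponent with $\rho_u^*$. (In~\cite[Section 4.3]{NS15} the exponents are compared numerically, for normalized queries.) Our proof keeps only the last two steps. The count is the standard one with $L_x$ in place of $L$, and the one extra inequality it needs, Lemma~\ref{lem:ratio}, also settles the comparison. Besides that lemma, the only cost of dropping the first two steps is that buckets are sorted and read with a stopping rule.

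\section{Conclusion}

Worst-case hashing guarantees for MIPS have customarily been obtained by transforming the vectors until their norms agree. We have shown that the guarantee of~\cite{SL15} already holds for ordinary SRP tables on the original vectors. It is enough to look for each point in only as many tables as its norm requires.

\end{document}
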